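\documentclass[11pt]{amsart}
\usepackage{fullpage,amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks]{hyperref}

\newcommand{\C}{\mathbb{C}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathscr{E}}
\newcommand{\se}{\mathsf{e}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\veps}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{fact}{Fact}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\allowdisplaybreaks

\begin{document}

\title{Lagrange interpolation in the disc, Dirichlet averages, and the extremality of the monomial}
\author{Claude}
\date{Autonomous unpublished manuscript}

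\begin{abstract}
Let $0\le k<n$, and interpolate an entire function $g$, with $|g^{(n)}|\le1$ on the closed unit disc, at $n$ arbitrary points of that disc. We prove that the sup-norm on the disc of the $k$th derivative of the error is largest for the monomial $z^n/n!$. This gives the sharp error constant for every grid and every such $k$, and is the counterpart for the disc of Shadrin's theorem for a segment. The proof combines an exact formula for the error, written as an average over the simplex, with the Schwarz--Pick lemma. The same formula shows that on every compact convex set the monomial is extremal up to a factor $1+C/n$, with an absolute constant $C$. We then turn to the conjectures of Ostrovskii and Shcherbakov on nodes that come in conjugate pairs. We prove their conjecture on the uniform error over $[-1,1]$ for all sufficiently large $n$. Their pointwise conjecture fails for every odd $k$; its assertion at the origin, for nodes in the right half-disc, holds for every even $k$.
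\end{abstract}

\maketitle

\section{Introduction}

Fix a grid $z_{1:n}=(z_1,\dots,z_n)\in\C^n$ and put $f(z):=\prod_{j=1}^n(z-z_j)$. For an entire function $g$, let $\hat g$ be the polynomial of degree less than $n$ that interpolates $g$ on the grid, with repeated nodes understood in the sense of Hermite. Given a compact convex set $K\subset\C$ containing the nodes, let $\cE_n(K)$ be the class of entire functions with $\|g^{(n)}\|_K\le1$, where $\|\cdot\|_K$ is the sup-norm. The worst-case error of estimating $g^{(k)}(z)$ by $\hat g^{(k)}(z)$, suitably normalized, is
\[
\Omega_k(z|K):=n!\sup_{g\in\cE_n(K)}|g^{(k)}(z)-\hat g^{(k)}(z)|,\qquad z\in K,\quad 0\le k<n .
\]
The interpolation error of $z^n$ is $f$, so $\Omega_k(z|K)\ge|f^{(k)}(z)|$. For $k=0$ equality holds; this is the classical bound of Cauchy.

For derivatives, the problem is well understood on the segment $I=[-1,1]$. Kallioniemi~\cite{K76} showed that equality holds on a certain union of subsegments, and conjectured~\cite{K90} that the monomial is always extremal in the uniform norm, that is, $\|\Omega_k(\cdot|I)\|_I=\|f^{(k)}\|_I$. Howell~\cite{H91} treated $k=n-1$, and Shadrin~\cite{S95} proved the conjecture in full. Shadrin's proof rests on perfect splines and on the ordering of the real line.

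Ostrovskii and Shcherbakov~\cite{OS} were led to complex nodes by the problem of maximizing the amplitude of a linear recurrence with characteristic polynomial $f$. They identified the coefficients of the Lagrange polynomial of a monomial with hook Schur polynomials. They then conjectured that $z^n$ remains extremal in $\cE_n(\D)$, where $\D$ is the closed unit disc, when the nodes come in conjugate pairs and the error is measured on $I$. Behind these conjectures is the following question.
\begin{quote}
\emph{For arbitrary nodes in $\D$, how large can the $k$th derivative of the interpolation error be on $\D$, if $|g^{(n)}|\le1$ there?}
\end{quote}
Our main result answers it, with no symmetry assumption. We abbreviate $\Omega_k(z):=\Omega_k(z|\D)$.

\begin{theorem}\label{th:disc}
For all integers $0\le k<n$, every grid $z_{1:n}\in\D^n$ and every entire function $g$,
\begin{equation}\label{eq:main}
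\|g^{(k)}-\hat g^{(k)}\|_\D\le\frac1{n!}\,\|f^{(k)}\|_\D\,\|g^{(n)}\|_\D ,
\end{equation}
with equality for $g(z)=z^n$. More precisely, for $k\ge1$ and $z\in\D$,
\begin{equation}\label{eq:pointwise}
\Omega_k(z)\le\max\Big\{|f^{(k)}(z)|,\ \frac{2}{k+1}\|f^{(k)}\|_\D\Big\}.
\end{equation}
\end{theorem}

By approximating $g^{(n)}$ with its Fej\'er means, one extends~\eqref{eq:main} to all $g$ with $g^{(n)}\in H^\infty$. Let us note two other consequences.

First, by~\eqref{eq:pointwise} the monomial is extremal \emph{pointwise} wherever $|f^{(k)}|$ reaches the fraction $2/(k+1)$ of its maximum over $\D$. This is a complex analogue of Kallioniemi's result. For odd $k$, the fraction cannot be taken smaller than $1/(k+2)$; see Remark~\ref{rem:threshold}.

Second, the theorem identifies the best grids. The constant in~\eqref{eq:main} is at least $1/(n-k)!$, with equality if and only if $f^{(k)}$ is a monomial. Hence the $n$th roots of unity are optimal for all $1\le k<n$ at once. Interpolation at these points has exactly the same worst-case error in each of these derivatives as the Taylor polynomial at the origin.

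The disc and the segment are very different convex sets, and one may ask what happens for the others. It turns out that the loss, if any, is small and can be bounded independently of the shape.

\begin{theorem}\label{th:convex}
There is an absolute constant $C$ such that, for every compact convex $K\subset\C$, every grid $z_{1:n}\in K^n$ and all $0\le k<n$,
\[
\|f^{(k)}\|_K\le\|\Omega_k(\cdot|K)\|_K\le(1+C/n)\,\|f^{(k)}\|_K .
\]
\end{theorem}

Finally, we return to the conjectures of~\cite{OS}. A grid is \emph{self-conjugate} if it splits into $n/2$ pairs $(\zeta,\bar\zeta)$. For self-conjugate grids in $\D^n$, Conjecture~6.3 of~\cite{OS} asserts that
\begin{equation}\label{eq:conj-unif}
\|\Omega_k\|_I=\|f^{(k)}\|_I .
\end{equation}
This does not follow from~\eqref{eq:main}, as $\|f^{(k)}\|_I$ can be exponentially smaller than $\|f^{(k)}\|_\D$. For the same grids, Conjecture~6.1 of~\cite{OS} asserts that
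\begin{align}
\Omega_k(1)&=|f^{(k)}(1)|,\label{eq:conj-one}\\
\Omega_k(0)&=|f^{(k)}(0)|\quad\text{if all nodes have nonnegative real parts.}\label{eq:conj-zero}
\end{align}

\begin{theorem}\label{th:conj}
For self-conjugate grids $z_{1:n}\in\D^n$ and $0\le k<n$, the following holds.
\begin{enumerate}
\item[(a)] There is an absolute constant $n_0$ such that~\eqref{eq:conj-unif} is true for all $n\ge n_0$, all $k$, and all grids.
\item[(b)] For every even $n$ and every odd $k$, each of~\eqref{eq:conj-one} and~\eqref{eq:conj-zero} fails for some grid.
\item[(c)] For every even $n$ and every even $k$,~\eqref{eq:conj-zero} is true.
\end{enumerate}
\end{theorem}

Our proof of (a) does not give an explicit $n_0$, and we do not decide~\eqref{eq:conj-one} for even $k\ge2$. The counterexamples in (b) use the monomial $z^{n+1}$, so they also refute the Schur polynomial version, \cite[Conjecture~6.2]{OS}. We make no use of the reduction to monomials in~\cite[Section~6.3]{OS}.

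\subsection*{Contributions and outline of the paper.}
In Section~\ref{sec:prelim} we differentiate the error with respect to the nodes, and obtain a formula for it as an average over the simplex with a \emph{linear} complex weight. Divided-difference formulas for the derivatives of the error were given earlier, for example in~\cite{DL,Fl}, and $L_p$ bounds on a segment in~\cite{W97}. In the disc, Horwitz and Newman~\cite{HN} studied the largest \emph{values} of a function with prescribed zeros and a bounded derivative. We know of no earlier sharp bound for intermediate derivatives that covers arbitrary complex grids. Section~\ref{sec:background} collects background facts. Theorem~\ref{th:disc} is proved in Section~\ref{sec:proof}, Theorem~\ref{th:convex} in Section~\ref{sec:convex}, and Theorem~\ref{th:conj} in Section~\ref{sec:conj}.

\subsection*{Notation.}
Throughout the paper,
\[
d:=n-k,\qquad \phi:=g^{(n)}/n!,\qquad \veps:=g-\hat g,\qquad f_j(x):=\frac{f(x)}{x-z_j},\qquad c:=\frac1n\sum_{j=1}^nz_j .
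\]
Thus $\Omega_k(z|K)$ is the supremum of $|\veps^{(k)}(z)|$ under the constraint $\|\phi\|_K\le1$. We write $\T$ for the unit circle, $g[y_0,\dots,y_m]$ for a divided difference, and $\se_j$ for the elementary symmetric polynomials. The letter $t$ denotes a uniformly distributed random point of a simplex $\{t_i\ge0,\ \sum t_i=1\}$, whose dimension is clear from the context, and $\|\cdot\|_p$ is the $L_p$ norm of a random variable. We write $A\lesssim B$ for $A\le CB$. Constants $C$ may change from line to line, and are absolute unless stated otherwise.

\section{Preliminary results}\label{sec:prelim}

Recall the Hermite--Genocchi formula
\begin{equation}\label{eq:HG}
g[y_0,\dots,y_m]=\frac1{m!}\,\E\, g^{(m)}(t_0y_0+\dots+t_my_m).
\end{equation}
Together with Newton's form of the remainder, it gives
\begin{equation}\label{eq:q}
\veps=fq,\qquad q(x):=g[z_1,\dots,z_n,x]=\E\,\phi(t_0x+t_1z_1+\dots+t_nz_n).
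\end{equation}
In particular $\|q\|_K\le\|\phi\|_K$, so $\Omega_0(\cdot|K)=|f|$. This settles the case $k=0$ of all three theorems.

\subsection{Moving the nodes.}
Differentiating~\eqref{eq:q} in $x$ brings in derivatives of $\phi$, which need not be bounded. Differentiating in a node does not.

\begin{lemma}\label{lem:move}
For fixed $g$ and $x$, one has $\partial\veps(x)/\partial z_j=-f_j(x)\,q(z_j)=q(z_j)\,\partial f(x)/\partial z_j$.
\end{lemma}
\begin{proof}
Since $\partial q(x)/\partial z_j=g[z_1,\dots,z_n,z_j,x]=(q(x)-q(z_j))/(x-z_j)$, the derivative of $f(x)q(x)$ is $-f_j(x)q(x)+f_j(x)(q(x)-q(z_j))$.
\end{proof}

Fix a point $z$, and define
\[
a_j:=(z-z_j)f_j^{(k)}(z),\qquad W:=\sum_{j=1}^nt_jz_j,\qquad \psi(w):=d\int_0^1s^{d-1}\phi(z+s(w-z))\,ds .
\]
Note that $\psi(w)$ is an average of the values of $\phi$ on the segment $[z,w]$.

\begin{proposition}\label{prop:formula}
One has $\sum_ja_j=d\,f^{(k)}(z)$ and
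\begin{equation}\label{eq:formula}
\veps^{(k)}(z)=\frac nd\;\E\Big[\psi(W)\sum_{j=1}^na_jt_j\Big].
\end{equation}
\end{proposition}
\begin{proof}
Differentiating formula~\eqref{eq:HG} for $g[z_1,\dots,z_n]$ in $z_j$, we get $q(z_j)=n\,\E[t_j\phi(W)]$. Now let $\veps_s$ be the error for the nodes $z+s(z_j-z)$, where $0\le s\le1$. Passing to these nodes multiplies $f_j^{(k)}(z)$ by $s^{d-1}$, so Lemma~\ref{lem:move} gives
\[
\frac{\partial}{\partial s}\veps_s^{(k)}(z)=n s^{d-1}\sum_{j=1}^n a_j\,\E\big[t_j\phi(z+s(W-z))\big].
\]
At $s=0$ all nodes equal $z$, so $\veps_0^{(k)}(z)=0$. Integrating in $s$ yields~\eqref{eq:formula}. The first claim is the case $\phi=1$.
\end{proof}

\begin{remark}
Take $z=0$ and $g(x)=x^{n+m}$. By~\cite[Proposition~4.2]{OS}, formula~\eqref{eq:formula} becomes an identity for hook Schur polynomials,
\[
(m+d)\,\mathsf{s}_{(m|d-1)}(z_{1:n})=\sum_{j=1}^nz_j\,\se_{d-1}\big((z_i)_{i\ne j}\big)\,\mathsf{h}_m(z_{1:n},z_j),
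\]
where $\mathsf{h}_m$ is the complete homogeneous symmetric polynomial.
\end{remark}

\subsection{A crude bound.}
Since $a_j=k!\,(z-z_j)\,\se_{d-1}((z-z_i)_{i\ne j})$, the triangle inequality in~\eqref{eq:formula} and Maclaurin's inequality give
\begin{equation}\label{eq:crude}
\Omega_k(z|K)\le\frac1d\sum_{j=1}^n|a_j|\le k!\,\se_d(|z-z_1|,\dots,|z-z_n|)\le\frac{n!}{d!}\Big(\frac1n\sum_{j=1}^n|z-z_j|\Big)^d .
\end{equation}
The bound by $\se_d$ is sharp when the numbers $z-z_j$ have a common phase, but it ignores all cancellation in $f^{(k)}(z)$. To do better, we use the fact that the weights $a_j$ cannot differ much from one another.

\begin{lemma}\label{lem:weights}
If $k\ge1$ and $K$ contains $z$ and the nodes, then
\[
|a_i-a_j|\le\min\Big\{2\|f^{(k)}\|_K,\ \frac{|z_i-z_j|}{k+1}\|f^{(k+1)}\|_K\Big\}.
\]
\end{lemma}
\begin{proof}
Let $z^{\langle k\rangle}$ stand for $z$ repeated $k$ times. By the Leibniz rule and the identity $f_j(x)=f[x,z_j]$,
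\[
a_j=f^{(k)}(z)-kf_j^{(k-1)}(z)=f^{(k)}(z)-k!\,f[z^{\langle k\rangle},z_j].
\]
Hence $a_i-a_j=k!\,(z_j-z_i)f[z^{\langle k\rangle},z_i,z_j]$. Apply~\eqref{eq:HG} to each of these two formulas.
\end{proof}

\section{Background on Dirichlet averages and zeros of derivatives}\label{sec:background}

\subsubsection*{Integration by parts}
Let $y_1,\dots,y_N\in\C$ and $V:=\sum t_iy_i$. Expectations of functions of $V$ are the Dirichlet averages of Carlson~\cite{Ca}. The following relation between them is classical; in probability it is known as the Stein identity of the Dirichlet distribution.

\begin{fact}\label{fact:stein}
For entire $\psi$ and $i\ne j$, one has $\E[(t_i-t_j)\psi(V)]=(y_i-y_j)\,\E[t_it_j\psi'(V)]$.
\end{fact}
Indeed, $t_it_j\psi(V)$ vanishes at both ends of each segment along which only $t_i$ and $t_j$ vary. Therefore its derivative in the direction $\partial_{t_i}-\partial_{t_j}$ has mean zero. We also note that if all $y_i\in\D$, then
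\begin{equation}\label{eq:variance}
\sum_{i<j}t_it_j|y_i-y_j|^2=\sum_it_i|y_i-V|^2=\sum_it_i|y_i|^2-|V|^2\le1-|V|^2 .
\end{equation}

\subsubsection*{Moments}
The rest of this section is needed only for Theorems~\ref{th:convex} and~\ref{th:conj}. Put $v:=\E V$ and $\sigma^2:=\frac1N\sum|y_i-v|^2$. If all $y_i\in\D$, then $\sigma^2\le1-|v|^2$.

\begin{fact}\label{fact:moments}
One has $\|V-v\|_2^2=\sigma^2/(N+1)$ and $\|V-v\|_4^2\lesssim\sigma^2/N$. For integer $p\ge1$, one has $\|t_i\|_p\le p/N$. If $\delta_1,\dots,\delta_N\in[0,2]$ have sum $\Delta\ge4p$, then $\|(\sum t_i\delta_i)^{-1}\|_p\le2N/\Delta$.
\end{fact}
\begin{proof}
Write $t_i=X_i/S$, where the $X_i$ are independent standard exponential variables and $S=\sum X_i$. Recall that $S$ is independent of $t$. The first three claims follow by taking moments in $S(V-v)=\sum(y_i-v)(X_i-1)$ and in $St_i=X_i$. For the last one, $1+s\delta_i\ge(1+2s)^{\delta_i/2}$ for $s\ge0$, so
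\[
\E\Big(\sum X_i\delta_i\Big)^{-p}=\frac1{\Gamma(p)}\int_0^\infty\frac{s^{p-1}\,ds}{\prod(1+s\delta_i)}\le\prod_{i=1}^p\frac1{\Delta-2i}\le(2/\Delta)^p .
\]
It remains to divide by $\E S^{-p}\ge N^{-p}$.
\end{proof}

\subsubsection*{Zeros of derivatives}
The zeros of $f^{(k)}$ have mean $c$ and lie in the convex hull of the nodes. We shall use the following quantitative version of the latter statement, due to Ravichandran.

\begin{fact}[{\cite[Theorem~4.2 and Corollary~5.4]{Ra}}]\label{fact:GL}
Suppose that the real parts of the nodes lie in $[0,1]$ and have mean $\alpha\le\kappa:=k/n$. Then every zero of $f^{(k)}$ has real part at most $\big(\sqrt{(1-\alpha)(1-\kappa)}+\sqrt{\alpha\kappa}\big)^2$.
\end{fact}

In particular, if $k\ge n/2$ and all nodes are within distance $R$ of $c$, then all zeros of $f^{(k)}$ are within distance $2R\sqrt{d/n}$ of $c$. To see this, rescale and apply the fact in each direction, with $\alpha=1/2$.

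\section{Proof of Theorem~\ref{th:disc}}\label{sec:proof}

We split the error into $f^{(k)}(z)$ times an average of $\phi$, plus a remainder. Adding the norms of the two parts would lose the sharp constant. The next lemma replaces their sum by a maximum. The device is familiar from the proof of Bohr's inequality for power series. We write $\mu(\phi):=\int\phi\,d\mu$.

\begin{lemma}\label{lem:dom}
Let $\Lambda$ be a linear functional on entire functions, $\mu$ a probability measure on $\D$, and $B\ge0$. Suppose that
\[
|\Lambda(\phi)-\Lambda(1)\mu(\phi)|\le B\Re\mu(\phi)\quad\text{whenever }\Re\phi\ge0\text{ on }\D .
\]
Then $|\Lambda(\phi)|\le\max\{|\Lambda(1)|,B\}\,\|\phi\|_\D$ for all entire $\phi$.
\end{lemma}
\begin{proof}
We may assume that $\|\phi\|_\D=1$ and, after multiplying by a unimodular constant, that $u:=\mu(\phi)\in[0,1]$. The hypothesis applied to $1-\phi$ gives $|\Lambda(\phi)-\Lambda(1)u|\le B(1-u)$. Hence $|\Lambda(\phi)|\le u|\Lambda(1)|+(1-u)B$.
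\end{proof}

\begin{proposition}\label{prop:stein}
In the notation of Proposition~\ref{prop:formula},
\begin{equation}\label{eq:stein}
\veps^{(k)}(z)=f^{(k)}(z)\,\E\psi(W)+\frac1d\,\E\Big[\psi'(W)\sum_{i<j}t_it_j(a_i-a_j)(z_i-z_j)\Big].
\end{equation}
\end{proposition}
\begin{proof}
Since $\sum t_j=1$, we have $n\sum_ja_jt_j=\sum_ja_j+\sum_{i<j}(a_i-a_j)(t_i-t_j)$. Substitute this in~\eqref{eq:formula} and apply Fact~\ref{fact:stein} to each term of the last sum.
\end{proof}

We now prove the theorem. Let $k\ge1$ and $z\in\D$. Put $\Lambda(\phi):=\veps^{(k)}(z)$, so that $\Lambda(1)=f^{(k)}(z)$, and let $\mu$ be the probability measure on $\D$ for which $\mu(\phi)=\E\psi(W)$. Bernstein's inequality gives $\|f^{(k+1)}\|_\D\le d\,\|f^{(k)}\|_\D$. Hence, by Lemma~\ref{lem:weights} and~\eqref{eq:variance},
\[
\frac1d\,\Big|\sum_{i<j}t_it_j(a_i-a_j)(z_i-z_j)\Big|\le\frac{\|f^{(k)}\|_\D}{k+1}\sum_{i<j}t_it_j|z_i-z_j|^2\le\frac{\|f^{(k)}\|_\D}{k+1}\,(1-|W|^2).
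\]
If $\Re\phi\ge0$ on $\D$, then $\Re\psi\ge0$ on $\D$ as well, and the Schwarz--Pick lemma gives
\[
(1-|w|^2)\,|\psi'(w)|\le2\Re\psi(w),\qquad w\in\D .
\]
Substituting both estimates in~\eqref{eq:stein}, we get
\[
|\Lambda(\phi)-\Lambda(1)\mu(\phi)|\le\frac{2}{k+1}\|f^{(k)}\|_\D\,\Re\mu(\phi).
\]
Lemma~\ref{lem:dom} now yields~\eqref{eq:pointwise}. Since $2/(k+1)\le1$, inequality~\eqref{eq:main} follows.\qed

\section{Convex domains}\label{sec:convex}

On a general convex set, we replace the Schwarz--Pick lemma with the concentration of the weight in~\eqref{eq:formula} around its mean.

\begin{proof}[Proof of Theorem~\ref{th:convex}]
We may assume that $k\ge1$ and that $K$ is not a point. Fix $z\in K$, and put $M:=\|f^{(k)}\|_K$ and $D:=\max_{i,j}|a_i-a_j|$. If $\|\phi\|_K\le1$, then $\|\psi\|_K\le1$. By~\eqref{eq:formula}, the Cauchy--Schwarz inequality and Fact~\ref{fact:moments},
\[
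\Omega_k(z|K)^2\le\frac{n^2}{d^2}\,\E\Big|\sum_ja_jt_j\Big|^2\le|f^{(k)}(z)|^2+\frac{nD^2}{d^2}.
\]
It thus suffices to show that $D\lesssim dM/n$. For $d\ge n/256$, this follows from the bound $D\le2M$ of Lemma~\ref{lem:weights}.

Let $d<n/256$ and $R:=\max_{x\in K}|x-c|$, and let $p$ be the monic multiple of $f^{(k)}$. By Fact~\ref{fact:GL}, the zeros of $p$ are within $R/8$ of $c$, so $\|p\|_K\ge(7R/8)^d$. If $|x-c|\ge R/2$, then $|p'(x)|\le\frac{8d}{3R}|p(x)|$. Otherwise $|p'(x)|\le d\,(5R/8)^{d-1}$. Hence $\|f^{(k+1)}\|_K\le3dM/R$, and the second bound of Lemma~\ref{lem:weights} gives $D\le6dM/(k+1)\le12dM/n$.
\end{proof}

\section{Application to self-conjugate nodes}\label{sec:conj}

From now on, $n=2m$ and the grid $z_{1:n}\in\D^n$ is self-conjugate.

\subsection{The pointwise conjecture.}

\begin{proof}[Proof of Theorem~\ref{th:conj}(b)]
Let $k=2l+1$ and $g(x)=x^{n+1}/(n+1)$. Then $\phi(x)=x$ and $q(x)=(x+nc)/(n+1)$, so
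\begin{equation}\label{eq:first}
(n+1)\,\veps^{(k)}(z)=(z+nc)f^{(k)}(z)+kf^{(k-1)}(z).
\end{equation}
For $f(x)=(x^2+1)^m$, we have $f^{(k)}(0)=0$ and $f^{(k-1)}(0)\ne0$. This refutes~\eqref{eq:conj-zero}.

Next, let $f(x)=(x^2-2cx+1)^m$ with $0<c<1$, and put $\alpha:=2-2c$. Then $f(1+y)=(y^2+\alpha(1+y))^m$. As $c\to1$, the coefficients of $y^{2l}$ and $y^{2l+1}$ are asymptotic to $\binom ml\alpha^{m-l}$ and $(m-l)\binom ml\alpha^{m-l}$, respectively. By~\eqref{eq:first},
\[
\frac{\veps^{(k)}(1)}{f^{(k)}(1)}\to1+\frac1{(n+1)(m-l)}>1,
\]
which refutes~\eqref{eq:conj-one}.
\end{proof}

\begin{remark}\label{rem:threshold}
For $k=n-1$, the last ratio equals $1+\frac{1-(m+1)(1-c)}{n+1}$. It exceeds $1$ exactly when $|f^{(k)}(1)|/\|f^{(k)}\|_\D=\frac{1-c}{1+c}$ is less than $\frac1{k+2}$. So for odd $k$, the factor $\frac2{k+1}$ in~\eqref{eq:pointwise} cannot be replaced by one below $\frac1{k+2}$.
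\end{remark}

\begin{proof}[Proof of Theorem~\ref{th:conj}(c)]
Now $d$ is even, so $f^{(k)}(0)=k!\,\se_d(z_{1:n})$. Suppose that we can move all nodes to $0$, inside $\D$, in such a way that each term $\dot z_j\,\partial\se_d/\partial z_j$ is real and nonpositive at all times. If $\|\phi\|_\D\le1$, then $|q(z_j)|\le1$ throughout the motion. By Lemma~\ref{lem:move}, the speed of $\veps^{(k)}(0)$ is then at most the rate at which $f^{(k)}(0)$ decreases. Both quantities vanish at the end, so initially $|\veps^{(k)}(0)|\le f^{(k)}(0)$.

We move one pair $(\zeta,\bar\zeta)$ at a time, keeping it conjugate. Let $A$ and $B$ be the values of $\se_{d-1}$ and $\se_{d-2}$ at the other $n-2$ nodes. They are nonnegative, since these nodes form conjugate pairs in the closed right half-plane. We have $\partial\se_d/\partial\zeta=A+B\bar\zeta$. If $A=0$, move $\zeta$ radially to $0$. If $A>0$, let $\dot\zeta=-(A+B\zeta)$ until $\zeta$ reaches the imaginary axis; this takes finite time and does not increase $|\zeta|$. The sign condition holds in both cases.

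After one such move for each pair, all nodes are purely imaginary. From then on $A=0$ for every pair, as $d-1$ is odd. A second round of moves therefore brings all nodes to $0$.
\end{proof}

\subsection{The uniform conjecture: reduction to a kernel estimate.}
Put $N_j:=\|f^{(j)}\|_I$ and let $k\ge1$. By~\eqref{eq:pointwise}, equality~\eqref{eq:conj-unif} holds whenever
\begin{equation}\label{eq:easy}
\|f^{(k)}\|_\D\le\tfrac{k+1}2\,N_k .
\end{equation}
For every $n$, this covers $k=n-1$ and the grids contained in the left or right half-disc, since then $\|f^{(k)}\|_\D=N_k$. In general we need a second criterion.

We have to show that $|\veps^{(k)}(z)|\le N_k\|\phi\|_\D$ for $z\in I$. By continuity, we may assume that $z$ and the nodes lie in the open disc. Put
\[
\rho:=1-|c|,\qquad Y:=t_0z+t_1z_1+\dots+t_nz_n,\qquad v:=\E Y=\frac{z+nc}{n+1}.
\]
For $\xi\in\T$, take $\phi(x)=(\xi+x)/(\xi-x)$ in~\eqref{eq:q}, and define
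\[
\sR(\xi):=\veps^{(k)}(z)-f^{(k)}(z)q(z)=\sum_{j=1}^k\binom kjf^{(k-j)}(z)q^{(j)}(z),\qquad \sP(\xi):=\Re q(z)=\E\,\frac{1-|Y|^2}{|\xi-Y|^2}.
\]
Apply Lemma~\ref{lem:dom} with $\mu$ the law of $Y$. By the Herglotz representation, $\Omega_k(z)\le N_k$ holds provided that
\begin{equation}\label{eq:criterion}
|\sR(\xi)|\le N_k\,\sP(\xi)\qquad\text{for all }\xi\in\T .
\end{equation}
Note that Fact~\ref{fact:moments} gives
\begin{equation}\label{eq:P}
\sP(\xi)\ge\tfrac14\,\E(1-|Y|^2)\ge\tfrac18(1-|v|)\ge\rho/16 .
\end{equation}

To bound $\sR(\xi)$, we compare lower derivatives of $f$ with $f^{(k)}$. For related inequalities of Tur\'an type on $I$, see~\cite{Ko}.

\begin{lemma}\label{lem:turan}
\textup{(i)} For $1\le j\le k$, one has $j!\,N_{k-j}\le(C\rho+2j/d)^jN_k$.

\textup{(ii)} As $\min\{k,d\}\to\infty$, one has $N_{k-1}/N_k\to0$ uniformly over the grids.
\end{lemma}
\begin{proof}
If $p$ has all its zeros in $\D$, then $|p'(\pm1)|\ge\frac12\deg(p)\,|p(\pm1)|$. This is Tur\'an's observation~\cite{Tu}, and it follows from $\Re\frac1{1-\zeta}\ge\frac12$. Hence
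\begin{equation}\label{eq:endpoint}
|f^{(k-j)}(\pm1)|\le(2/d)^jN_k,\qquad 0\le j\le k .
\end{equation}

(i) By reflection, assume that $c=-1+\rho$. Let $p:=f^{(k-j)}$. For $x=1-h\in I$, Taylor's formula at $1$ and~\eqref{eq:endpoint} give
\[
|p(x)|\le N_k\sum_{i=0}^j\frac{h^{j-i}}{(j-i)!}\Big(\frac2d\Big)^i\le\frac{(h+2j/d)^j}{j!}N_k .
\]
It remains to show that $|p|$ does not attain its maximum over $I$ at $x$ if $h>C\rho$ and $C$ is large. Let $u(\zeta)$ be the mean of $\log(|y-\zeta|/|x-\zeta|)$ over $y\in[1-h/4,1]$. This function is continuous off $x$, tends to $+\infty$ at $x$, and tends to $0$ at infinity. By scale invariance, $u\ge-C_0$ with an absolute $C_0$. If $\zeta\in\D$ and $\Re\zeta\le-1/2$, then
\[
|y-\zeta|^2-|x-\zeta|^2=(y-x)(y+x-2\Re\zeta)\ge3h/8,
\]
so $u(\zeta)\ge3h/64$. The mean of $1+\Re\zeta$ over the zeros of $p$ is $\rho$, so at most a fraction $2\rho$ of them have $\Re\zeta>-1/2$. The mean of $u$ over the zeros is therefore at least $(1-2\rho)\,3h/64-2\rho C_0$, which is positive when $C\rho<h\le2$ and $C$ is large. Thus $|p(y)|>|p(x)|$ for some $y\in I$.

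(ii) Otherwise $N_k/N_{k-1}$ stays bounded along a sequence with $k,d\to\infty$. By the Arzel\`a--Ascoli theorem, a subsequence of $f^{(k-1)}/N_{k-1}$ converges uniformly on $I$ to a function $H$ with $\|H\|_I=1$. For fixed $l$, integration by parts expresses $\int_Iy^lf^{(k-1)}(y)\,dy$ as a fixed linear combination of the numbers $f^{(k-j)}(\pm1)$, $2\le j\le l+2$. By~\eqref{eq:endpoint}, all moments of $H$ vanish, a contradiction.
\end{proof}

\subsection{Centroid away from the boundary.}

\begin{proposition}\label{prop:bulk}
For each $\rho_0>0$ there are constants $d_0$ and $C_1$ such that, if $\rho\ge\rho_0$ and $d\ge d_0$, then $|\sR(\xi)|\le C_1\frac knN_{k-1}$ for all $\xi\in\T$.
\end{proposition}
\begin{proof}
In this proof, constants may depend on $\rho_0$. By reflection, assume that $\Re\xi\ge0$. For $r>1$ put
\[
\eta:=r\xi,\qquad \lambda:=\frac{r-1}{r+1},\qquad F(x):=\frac{f(x)}{\eta-x},\qquad\gamma:=\max_{y\in[z,1]}\frac{|\eta-y|}{|\eta-z|}\ge1 .
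\]

\emph{Step 1: passing to the endpoint.} For $g(x)=1/(\eta-x)$, we have $\phi(x)=(\eta-x)^{-n-1}$ and $\veps=F/f(\eta)$. Moreover,
\[
\frac{\xi}{\xi-x}=n\xi^{n+1}\int_1^\infty\frac{(r-1)^{n-1}}{(r\xi-x)^{n+1}}\,dr,\qquad(\eta-x)F^{(k)}(x)=f^{(k)}(x)+kF^{(k-1)}(x).
\]
Constant functions $\phi$ do not contribute to $\sR$, and $|\eta-z|\ge r-1$. Therefore
\begin{equation}\label{eq:Rint}
|\sR(\xi)|\le2nk\int_1^\infty\frac{(r-1)^{n-2}}{|f(\eta)|}\,|F^{(k-1)}(z)|\,dr .
\end{equation}
The second identity above also says that the derivative of $(\eta-x)^kF^{(k-1)}(x)$ is $(\eta-x)^{k-1}f^{(k)}(x)$. Integrating this over $[z,1]$, and then once by parts, we obtain
\begin{equation}\label{eq:transport}
|F^{(k-1)}(z)|\le\gamma^n\Big[|F^{(k-1)}(1)|+\frac{2N_{k-1}}{r-1}\Big(1+\frac k{r-1}\Big)\Big].
\end{equation}

\emph{Step 2: absorbing $\gamma^n$.} Let $P$ be the monic polynomial of any self-conjugate grid in $\D^n$, and let $\Delta(P):=\sum(1-\Re\zeta\bar\xi)\le2n$, the sum being over its zeros. We claim that
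\begin{equation}\label{eq:weight}
\gamma^n(r-1)^n/|P(\eta)|\le\lambda^{\Delta(P)/32}.
\end{equation}
If $\Re\eta\ge1$, then $\gamma=1$. With $u=\Re\zeta\bar\xi$, concavity of the logarithm gives $|\eta-\zeta|\ge r-u\ge(r-1)\lambda^{-(1-u)/2}$, and~\eqref{eq:weight} follows.

If $0\le\Re\eta<1$, put $b:=|\Im\eta|$ and $s:=1-(\Re\eta)^2$. Then $\gamma\le|\eta-1|/b$. In each conjugate pair, one zero is at distance at least $b$ from $\eta$, and the other at distance at least $r-1$. So the left-hand side of~\eqref{eq:weight} is at most $\tau^{n/2}$, where $\tau:=(r-1)|\eta-1|^2/b^3$. Since $r^2-1=b^2-s$ and $|\eta-1|^2\le b^2+s\le2b^2$,
\[
\tau\le\frac{b^4-s^2}{(r+1)b^3}\le\frac r{r+1}=\frac{1+\lambda}2,\qquad\tau\le\frac{2(r-1)}b\le2\sqrt\lambda .
\]
Using the first bound for $\lambda\ge1/16$ and the second one otherwise, we get $\tau\le\lambda^{1/8}$. This proves~\eqref{eq:weight}.

\emph{Step 3: the endpoint term.} Order the pairs $(\zeta_l,\bar\zeta_l)$, $1\le l\le m$, by increasing real part. With $y:=x-1$, write
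\[
(x-\zeta_l)(x-\bar\zeta_l)=y^2+\alpha_ly+\beta_l,\qquad\text{where}\quad 0\le\alpha_l^2/4\le\beta_l\le\alpha_l .
\]
Let $P_l(x):=y^{n-2l}\prod_{i\le l}(y^2+\alpha_iy+\beta_i)$, so that $P_0=y^n$ and $P_m=f$. Telescoping the ratios $P_l(x)/P_l(\eta)$ gives
\[
\frac{F(x)}{f(\eta)}=\frac{y^n}{(\eta-1)^n(\eta-x)}+\sum_{l=1}^m\frac{P_{l-1}(x)/y^2}{(\eta-1)P_l(\eta)}\Big(\alpha_ly+\beta_l+\frac{\beta_ly}{\eta-1}\Big).
\]
Here $P_{l-1}/y^2$ is a polynomial in $y$ with nonnegative coefficients, and its product with $\alpha_ly+\beta_l$ is $P_l-P_{l-1}$. Hence the numbers $D_l:=P_l^{(k-1)}(1)$ satisfy $0=D_0\le\dots\le D_m\le N_{k-1}$. Using $\beta_l\le\alpha_l$, we get
\begin{equation}\label{eq:telescope}
\frac{|F^{(k-1)}(1)|}{|f(\eta)|}\le\frac1{r-1}\Big(1+\frac1{r-1}\Big)\sum_{l=1}^m\frac{D_l-D_{l-1}}{|P_l(\eta)|}.
\end{equation}
By our ordering, $\Delta(P_l)\ge2l(1-c\Re\xi)\ge2l\rho_0$.

We next show that small indices carry little weight. The number $D_l/(k-1)!$ is the value of $\se_{d+1}$ at the $2l$ points $1-\zeta_i,1-\bar\zeta_i$ with $i\le l$. So it is at most $2^{d+1}\binom{2l}{d+1}$, and it vanishes for $2l\le d$. On the other hand, the number $L$ of nodes with $1-\Re z_j\ge\rho_0/2$ is at least $\rho_0n/4$. Since $\beta_l\ge\alpha_l^2/4$, we have $D_m/(k-1)!\ge(\rho_0/2)^{d+1}\binom L{d+1}$. Consequently, $D_l\le(32l/(\rho_0^2n))^{d+1}D_m$ whenever $32l\le\rho_0^2n$. For $d\ge2$, it follows that $D_l\lesssim(l/n)^3D_m$ for all $l$. Summation by parts then gives
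\begin{equation}\label{eq:abel}
\sum_{l=1}^m\frac{D_l-D_{l-1}}{l^2}\lesssim\frac{N_{k-1}}{n^2}.
\end{equation}

\emph{Step 4: conclusion.} For $p\in\{3,4\}$ and $A\ge8$,
\[
\int_1^\infty\frac{\lambda^A\,dr}{(r-1)^p}=2^{1-p}\int_0^1\lambda^{A-p}(1-\lambda)^{p-2}\,d\lambda\lesssim A^{1-p}.
\]
Substitute~\eqref{eq:transport} and~\eqref{eq:telescope} in~\eqref{eq:Rint}, and apply~\eqref{eq:weight} to each $P_l$. This produces integrals of the above form with $A=\rho_0l/16$ and $l>d/2$, so $A\ge8$ if $d_0$ is large. By~\eqref{eq:abel},
\[
|\sR(\xi)|\lesssim nk\Big[\sum_{l=1}^m\frac{D_l-D_{l-1}}{l^2}+N_{k-1}\Big(\frac1{n^2}+\frac k{n^3}\Big)\Big]\lesssim\frac knN_{k-1}.\qedhere
\]
\end{proof}

\subsection{Centroid near the boundary.}
When $\rho$ is small, the bound~\eqref{eq:P} is too weak by itself, and we compare $\sR$ with $\sP$ directly.

\begin{proposition}\label{prop:edge}
There is an absolute constant $\kappa_0>0$ such that~\eqref{eq:criterion} holds whenever $c\le-3/4$, $z\ge1/2$ and $1\le k\le\kappa_0n$.
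\end{proposition}
\begin{proof}
Take $\kappa_0\le1/16$. We claim that, for $1\le j\le k$,
\begin{equation}\label{eq:harnack}
\frac{|q^{(j)}(z)|}{j!}\le\Big(\frac{Cj}{n\rho+j}\Big)^j\sP(\xi).
\end{equation}
Together with Lemma~\ref{lem:turan}(i), this gives
\[
|\sR(\xi)|\le N_k\sP(\xi)\sum_{j=1}^k\binom kj\Big(\frac{Cj}n\Big)^j\le N_k\sP(\xi)\sum_{j\ge1}(eC\kappa_0)^j,
\]
which proves the proposition if $\kappa_0$ is small.

Put $U:=|\xi-Y|$. By~\eqref{eq:q}, the left-hand side of~\eqref{eq:harnack} is at most $2\,\E[t_0^jU^{-j-1}]$. The number $\rho':=1+v=1-|v|$ satisfies $\max\{\rho,1/n\}\le\rho'\le\rho+2/n$. Furthermore, $U\ge1-\Re Y\bar\xi=\sum t_i\delta_i$, where the $\delta_i\in[0,2]$ have sum
\begin{equation}\label{eq:Delta}
\Delta\ge n(1-c\Re\xi)\ge n\rho .
\end{equation}

Suppose first that $n\rho\ge100j$, so that $\rho'\le2\rho$. By Fact~\ref{fact:moments},
\[
\|Y-v\|_2^2\le\rho'^2/50,\qquad\|Y-v\|_4\lesssim\rho,\qquad\|t_0\|_{4j}\le4j/n,\qquad\|U^{-1}\|_{4j+4}\le4/\rho .
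\]
The first bound shows that $|Y-v|\le\rho'/2\le|\xi-v|/2$ with probability at least $1/2$. Hence $\rho\lesssim|\xi-v|^2\,\sP(\xi)$. The other three bounds and H\"older's inequality give
\[
|\xi-v|^2\,\E[t_0^jU^{-j-1}]\le2\,\E[t_0^jU^{1-j}]+2\,\E[t_0^jU^{-j-1}|Y-v|^2]\le(Cj/n)^j\rho^{1-j}.
\]
These two estimates imply~\eqref{eq:harnack}.

Now suppose that $n\rho<100j$. It is enough to show that $\E[t_0^jU^{-j-1}]\le C^j\sP(\xi)$. On the event $\Re Y\le1/4$, we have $|z-Y|\ge1/4$, so~\eqref{eq:variance} gives $t_0\le16(1-|Y|^2)\le32U$. Thus $t_0^jU^{-j-1}\le32^j(1-|Y|^2)/U^2$ there, and this event contributes at most $32^j\sP(\xi)$.

The complementary event has probability at most $\E|1+Y|^2\le\rho'^2+2\rho'/n\le3\rho'^2$. If $\Re\xi\le0$, then $U\ge1/4$ on it. If $\Re\xi>0$, then $\Delta\ge n$ by~\eqref{eq:Delta}, so $\|U^{-1}\|_{2j+2}\le4$. In either case, the Cauchy--Schwarz inequality bounds its contribution by $2\cdot4^{j+1}\rho'$. This is at most $C^j\sP(\xi)$ by~\eqref{eq:P}.
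\end{proof}

\subsection{Proof of Theorem~\ref{th:conj}(a).}
Suppose that $\Omega_k(z)>N_k$ along a sequence of grids, orders $k\ge1$ and points $z\in I$, with $n\to\infty$. As above, we may assume that the nodes and $z$ lie in the open disc and, by reflection, that $c=-1+\rho$. After passing to a subsequence, we are in one of the following four cases. We derive a contradiction in each.

\emph{Case 1: $d$ is bounded.} The norms $\|\cdot\|_\D$ and $\|\cdot\|_I$ are equivalent on polynomials of bounded degree, and $k\to\infty$. So~\eqref{eq:easy} eventually holds.

\emph{Case 2: $d\to\infty$ and $\rho\ge\rho_0>0$.} We may assume that $k$ is bounded or tends to infinity. By part (i) or (ii) of Lemma~\ref{lem:turan}, respectively, $\frac knN_{k-1}=o(N_k)$. Proposition~\ref{prop:bulk} and~\eqref{eq:P} show that~\eqref{eq:criterion} eventually holds.

In the remaining two cases $\rho\to0$. Since $|1+\zeta|^2\le2(1+\Re\zeta)$ on $\D$, the empirical distributions of the zeros of $f$ and of $f^{(k)}$ then converge to the point mass at $-1$.

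\emph{Case 3: $\rho\to0$ and $k/n\to0$.} Proposition~\ref{prop:edge} excludes $z\ge1/2$. For $z<1/2$, the bound~\eqref{eq:crude} gives $\Omega_k(z)\le\frac{n!}{d!}(3/2+o(1))^d$. On the other hand, the mean of $\log|y-\zeta|$ over $y\in[3/4,1]$ is continuous in $\zeta\in\D$, and exceeds $\log(7/4)$ at $\zeta=-1$. Averaging $\log|f^{(k)}|$ over this segment, we get $N_k\ge\frac{n!}{d!}(7/4)^d$ for large $n$. So $\Omega_k(z)\le N_k$.

\emph{Case 4: $\rho\to0$ and $k/n\ge\delta>0$.} Apply Fact~\ref{fact:GL} to the nodes $(1+z_j)/2$, with $\alpha=\rho/2$. For large $n$, all zeros $\zeta$ of $p:=f^{(k)}$ satisfy $\Re\zeta\le1-\delta$. For $x=e^{i\theta}$, we have
\[
|x-\zeta|^2|x-\bar\zeta|^2=|1-\zeta|^4+4(1-\cos\theta)(1+|\zeta|^2)\Re\zeta-4|\zeta|^2\sin^2\theta .
\]
As $p$ has real coefficients, it follows that
\[
\log\Big|\frac{p(x)}{p(1)}\Big|\le(1-\cos\theta)\sum_{\zeta}\frac{(1+|\zeta|^2)\Re\zeta}{|1-\zeta|^4},
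\]
where the sum is over the zeros of $p$. The summand is continuous on $\{\zeta\in\D:\Re\zeta\le1-\delta\}$ and equals $-1/8$ at $\zeta=-1$. Hence the sum is eventually negative. Then $\|p\|_\D=|p(1)|=N_k$, so~\eqref{eq:easy} holds.\qed

\end{document}
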